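\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\red}{red}

\begin{document}

\title{Worst-Case Size of Local State Trackers for Bounded-Width
Supervisors: Exponential with Plain Events, Polylogarithmic with
Tagged Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Wonham localize a supervisor, represented by a binary decision
diagram (BDD), into one state tracker per agent. We determine how small
the trackers can be made, in the worst case, when the BDD has small
width. If agents communicate only the names of events, width four is
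already enough to force every tracker to keep a quarter of the
exponentially many supervisor states. We then let each event be
broadcast, without delay, together with the tracker state of the agent
that executes it. Suppose that the system has $n$ components, each with
$O(w)$ states, that each agent's events involve boundedly many
components, and that the supervisor has width at most $w$. We construct
trackers with $(w\log n)^{O(w)}$ states that realize exactly the optimal
nonblocking behavior. They are computed from the BDD in polynomial time.
We also prove a worst-case lower bound of $(w\log n)^{\Omega(w)}$ states
for $4\le w\le n$. For fixed $w\ge4$, tagging thus lowers the worst-case
memory of an agent from $\Theta(n)$ bits to $\Theta(\log\log n)$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Supervisor localization \cite{CW10} turns the monolithic supervisor of a
discrete-event system into controllers for the individual agents, with
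no change in the controlled behavior. In \cite{CW13}, Cai and Wonham
carried the method over to State Tree Structures (STS) \cite{MW05}. There
the supervisor is a predicate, stored as a binary decision diagram (BDD)
\cite{Bry86}. Each agent receives a \emph{local state tracker}, an
automaton driven by its own events and by those communicated to it, and
takes its control decisions from the tracker state alone.

STS are useful because a supervisor with a very large number $N$ of
states may have a small BDD. The results of \cite{CW13}, however, give no
guarantee in terms of the BDD. The localization algorithm has complexity
$O(N^3)$, and the evidence that trackers are small is a case study which
compares their state sizes with BDD node counts. That localization may
fail to reduce the state size is acknowledged in \cite{CW13}, and
minimizing this size is NP-hard \cite{SW04}. In this paper we ask how
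small the trackers can be when the BDD is small. We measure the BDD by
its \emph{width} $w$, the largest number of distinct cofactors at a
boundary between two of the $n$ system components.

We make three contributions. First, we show that in the architecture of
\cite{CW13} small width gives essentially no guarantee. There are
supervisors of width four, with $N\ge2^{n-1}$ states, for which every
agent needs $N/4$ tracker states (Theorem~\ref{thm:plain}). This holds
for arbitrary trackers, even if all events are communicated to all
agents.

Second, we show that a small change in the messages removes the
obstacle. Let every event be broadcast without delay, \emph{tagged} with
the tracker state of the agent that executes it. If components have at
most $q$ states and each agent's events involve at most $d$ components,
then trackers with $q^d(w\log n)^{O(dw)}$ states always suffice
(Theorem~\ref{thm:upper}). The construction takes polynomial time and
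never lists the supervisor's states. For fixed $q,d,w$ a tag has
$O(\log\log n)$ bits, whereas naming one of $n$ agents already takes
$\log n$ bits.

Third, we prove that the construction is optimal up to a constant factor
in the exponent. For $d=1$, $q\le2w$ and $4\le w\le n$, the worst-case
tracker size with tags is $(w\log n)^{\Theta(w)}$
(Theorem~\ref{thm:tight}). The main example is a power feeder with a
safety rule for maintenance crews. For each fixed number of voltage
classes, its largest tracker needs $\Theta(n)$ bits without tags and
$\Theta(\log\log n)$ bits with them (Theorem~\ref{thm:feeder}).

Sending state information between controllers is an established idea.
State estimates are exchanged in \cite{BL00,KLMM14}, and the processes of
a Zielonka automaton \cite{Zie87} read one another's states on shared
events. Our question is also related to maintaining the value of an
automaton on a changing word. That problem has been studied for update
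time when the word is stored \cite{FMS97,AJP21}, and for the memory of a
single observer who receives the letters out of order \cite{ALP26}.
Theorem~\ref{thm:plain} is a fooling-set argument of the kind used in
\cite{ALP26}.

The closest technique for the upper bound that we know of is the balanced
tree of partial products. Each participant keeps the values at the
siblings of its path to the root, and refreshes them from one broadcast,
as is done for Merkle proofs (see \cite{TB23}). Adapted to our setting,
this gives $O(\log n)$ bits per agent for fixed $q,d,w$.
Theorem~\ref{thm:upper} is exponentially better. Its proof borrows the
grouping of automaton runs into tapes \cite{BP11}, the ordering of states
by age \cite{Pit07}, and the barcodes and elder rule of persistent
homology \cite{EH10}. What we add is that a barcode, with its endpoints
rounded to dyadic scales, can be cut, reconnected and kept correct at
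every position by one short message. No result from these works is
needed in the proofs.

Section~\ref{sec:prelim} recalls STS supervisors and defines width, and
Section~\ref{sec:problem} states the problem. Section~\ref{sec:plain}
treats plain events. Section~\ref{sec:tagged} constructs the tagged
trackers, and Section~\ref{sec:case} proves the matching lower bound.
Section~\ref{sec:concl} concludes.

\section{Preliminaries on State Tree Structures and Width}
\label{sec:prelim}

Logarithms are to base $2$. Intervals are sets of integers, so that
$(a,c]=\{a+1,\dots,c\}$ and $(u,v)=\{u+1,\dots,v-1\}$.

As in \cite[Sec.~III]{CW13}, the STS $\mathbf G$ is formed from finite
deterministic automata, each of which is an agent or a specification
automaton. We call them \emph{components} and number them $1,\dots,n$,
where $n\ge2$. Component $v$ has state set $X_v$. A \emph{basic tree} is
then a tuple $b=(x_1,\dots,x_n)\in X_1\times\dots\times X_n$, and the
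initial one is $b_0$. The event set is
$\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$, with $\Sigma_c$ controllable. The
transition $\Delta(b,\sigma)$ is defined if every component with $\sigma$
in its alphabet can execute $\sigma$. These components then move, and the
others stay.

A predicate $P$ specifies the illegal basic trees. The \emph{supervisor
predicate} $S$ is the reachable part of the supremal nonblocking and
weakly controllable subpredicate of $\neg P$ \cite{MW05}. We suppose that
$S(b_0)=1$, and write $N$ for the number of basic trees satisfying $S$.
The optimal nonblocking supervisor has the control functions
\begin{equation}\label{eq:f}
f_\sigma(b)=S(\Delta(b,\sigma))
\quad\text{whenever $S(b)=1$ and $\Delta(b,\sigma)$ is defined.}
\end{equation}
The closed loop $\mathbf G^f$ keeps the transitions with $f_\sigma(b)=1$.
In all our examples every event is controllable and only $b_0$ is marked.
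Moreover, every legal basic tree can be reached from $b_0$, and can
return to $b_0$, through legal basic trees. In that situation
$S=\neg P$.

\begin{defn}
A \emph{cofactor of $S$ at $a\in[0,n]$} is a predicate on
$X_{a+1}\times\dots\times X_n$ obtained from $S$ by fixing
$x_1,\dots,x_a$. The \emph{width} of $S$ is the largest number of
distinct cofactors at any one $a$.
\end{defn}

Consider a BDD for $S$ that reads the components in order. Each cofactor
is one of its nodes or terminals. Conversely, width $w$ gives a BDD with
$O(nwq)$ nodes, where $q:=\max_v|X_v|$.

Let $S$ have width at most $w$, with $w\ge2$, and put $W:=[1,w]$. Number
the cofactors at each $a$ by elements of $W$, starting with $1$. Fixing
$x_v=x$ sends cofactors at $v-1$ to cofactors at $v$. This defines a map
$\varphi_v^x:W\to W$, where unused numbers are sent to $1$. Let
$F\subseteq W$ consist of the number of the cofactor \emph{true} at $n$.
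Then for every basic tree,
\begin{equation}\label{eq:bdd}
S(x_1,\dots,x_n)=1\iff
\varphi_n^{x_n}\circ\dots\circ\varphi_1^{x_1}(1)\in F .
\end{equation}
The maps $\varphi_v^x$ are read off the BDD in polynomial time.

\section{Problem Formulation}\label{sec:problem}

We keep two assumptions of \cite{CW13}.

\noindent\emph{Assumption 1.} The alphabets $\Sigma_k$ of the agents
partition $\Sigma$.

\noindent\emph{Assumption 2.} Communication is instantaneous.

For an agent $k$, let $V_k$ consist of $k$ and all components whose
alphabets meet $\Sigma_k$. An event of agent $k$ reads and changes only
the coordinates in $V_k$. Put $d:=\max_k|V_k|$. If there are no
specification automata, so that the specification is just the predicate
$P$, then $d=1$.

\begin{defn}\label{def:loc}
A \emph{tagged localization} gives each agent $k$ a tracker with a finite
state set $I_k$, an initial state and a transition function $\delta_k$,
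together with local control functions $g_\sigma:I_k\to\{0,1\}$ for
$\sigma\in\Sigma_k\cap\Sigma_c$. When an event $\sigma\in\Sigma_{k'}$
occurs, all trackers move simultaneously by
\[
i_k\ \longmapsto\ \delta_k(i_k,\sigma,i_{k'}).
\]
The sender's state $i_{k'}$ is the \emph{tag}. We require \emph{control
equivalence}: if a string of $\mathbf G^f$ leads to the basic tree $b$
and to tracker states $(i_k)$, then
\begin{equation}\label{eq:equiv}
g_\sigma(i_k)=f_\sigma(b)\quad\text{for all $k$ and all
$\sigma\in\Sigma_k\cap\Sigma_c$ with $\Delta(b,\sigma)$ defined.}
\end{equation}
The localization is \emph{plain} if no $\delta_k$ depends on the tag. Its
\emph{size} is $\max_k|I_k|$.
\end{defn}

By (\ref{eq:equiv}) and induction on strings, the local control functions
produce exactly the closed loop $\mathbf G^f$. The marked states of
$\mathbf G^f$ are its reachable states that are marked in $\mathbf G$, so
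marking is preserved by marking all tracker states.

The trackers of \cite{CW13} are built from control covers, and the
current cell always contains the current basic tree. After their missing
transitions are filled in by selfloops, they form a plain localization.
Lower bounds for plain localizations therefore apply to all control
covers, and to any algorithm that computes them. In both variants of
Definition~\ref{def:loc} an event causes one message, sent by the agent
that executes it. There are no replies or further rounds.

The \emph{Tracker Size Problem} is to find the worst-case size of a
smallest localization, plain or tagged, in terms of $n$ and $w$. A plain
localization of size $N\le q^n$ always exists, since each tracker can
copy $\mathbf G^f$.

\section{Localization with Plain Events}\label{sec:plain}

Take $m=n-1\ge2$ machines followed by a one-slot buffer. Machine $k$ has
state $x_k\in\{0,1\}$, with events $\alpha_k$ from $0$ to $1$ and
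$\beta_k$ from $1$ to $0$. Its events $\mathrm{put}_k$ and
$\mathrm{get}_k$ are selflooped at both states. The buffer is a
specification automaton with state $y\in\{0,1\}$. Every $\mathrm{put}_k$
takes it from $0$ to $1$, and every $\mathrm{get}_k$ from $1$ to $0$. All
components start at $0$. A basic tree $(x,y)$ is illegal if $y=1$ and
$Q(x)=1$, where
\[
Q(x):=x_1x_2+x_2x_3+\dots+x_{m-1}x_m \pmod 2 .
\]
The machines move freely while $y=0$, so $S=\neg P$ and
$2^m\le N\le2^{m+1}$. Here $q=d=2$.

\begin{thm}\label{thm:plain}
This supervisor has width at most $4$. In each of its plain
localizations, every agent $k$ has $|I_k|\ge2^{m-1}\ge N/4$.
\end{thm}

\begin{proof}
A cofactor at $a\in[1,m]$ is determined by $x_a$ and the parity of
$x_1x_2+\dots+x_{a-1}x_a$. Hence the width is at most $4$.

Fix $k$. For each $x$ with $x_1=0$, choose a string of $\mathbf G^f$
leading to $(x,0)$. Suppose that the strings for $x$ and $x'$ bring
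tracker $k$ to the same state. We show that $x=x'$. Since
$f_{\mathrm{put}_k}(x,0)=1-Q(x)$, control equivalence gives
$Q(x)=Q(x')$.

Put $x_0=x'_0=0$. Assume that $x$ and $x'$ agree at $i-1$ and $i$, where
$1\le i<m$. This is true for $i=1$. The same event then switches machine
$i$ at both basic trees, and it is enabled at both. As the localization
is plain, tracker $k$ is again in a common state after this event. So the
two new values of $Q$ agree as well. Switching machine $i$ changes $Q(x)$
by $x_{i-1}+x_{i+1}$, and therefore $x_{i+1}=x'_{i+1}$. By induction
$x=x'$, so the $2^{m-1}$ strings lead to distinct states.
\end{proof}

\begin{exmp}
The same supervisor has a tagged localization of size at most $8$. Agent
$k$ stores the bits $Q(x)$, $y$ and $c_k:=x_{k-1}+x_{k+1}\bmod2$, with
$x_0=x_{m+1}=0$. The bits $y$ and $c_k$ are updated from event names.
When machine $k'$ switches, every agent adds the bit $c_{k'}$ of the tag
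to $Q$. Agent $k$ disables $\mathrm{put}_k$ when $Q=1$, and disables
$\alpha_k,\beta_k$ when $y=c_k=1$.
\end{exmp}

In this example the sender knows the effect of its move on every other
agent. In general, the effect on a receiver depends on all the components
between the two, and neither agent can afford to store them. The next
section deals with this difficulty.

\section{Symbolic Localization with Tagged Events}\label{sec:tagged}

We attach a short \emph{label} to each position $v\in[1,n]$. Two labels
will determine the composition of all the maps between their positions.
When one map changes, every label will be updated from the label at the
changed position.

\subsection{Labels}

Let $\varphi_1,\dots,\varphi_n$ be arbitrary maps $W\to W$. For
$0\le a\le c\le n$ put
$\Phi_{a,c}:=\varphi_c\circ\dots\circ\varphi_{a+1}$, with $\Phi_{a,a}$
the identity. The \emph{rank} of a map is the size of its image. Its
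\emph{kernel} is the partition of $W$ into its nonempty fibers. We use
four kinds of data.

\emph{Kernel chains.} Let
$\mathcal K_a:=\{\ker\Phi_{a,c}\mid a\le c\le n\}$. These partitions get
coarser as $c$ grows, so a member of $\mathcal K_a$ is identified by its
number of classes.

\emph{Age lists.} For a word $Y$ over $W$, let $\red(Y)$ keep only the
first occurrence of each letter. Maps act on words letter by letter. With
$\iota:=1\,2\cdots w$, define
\begin{equation}\label{eq:list}
\Lambda_0:=\iota,\qquad
\Lambda_a:=\red\big(\varphi_a(\Lambda_{a-1})\,\iota\big).
\end{equation}
Each $\Lambda_a$ lists every element of $W$ once.

\begin{lem}\label{lem:list}
For $a\le c$ we have $\Lambda_c=\red(\Phi_{a,c}(\Lambda_a))\,T_{a,c}$,
where the word $T_{a,c}$ depends only on
$\varphi_{a+1},\dots,\varphi_c$. In particular, the image of $\Phi_{a,c}$
is an initial segment of $\Lambda_c$, and $\Phi_{a,c}$ is determined by
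$\Lambda_a$, $\Lambda_c$ and $\ker\Phi_{a,c}$.
\end{lem}

\begin{proof}
For any map $\varphi$ and word $Y$ we have
$\red(\varphi(\red Y)\,\iota)=\red(\varphi(Y)\,\iota)$. Induction on $c$
gives $\Lambda_c=\red(\Phi_{a,c}(\Lambda_a)\,Y_c)$, where $Y_a$ is empty
and $Y_c=\varphi_c(Y_{c-1})\,\iota$. Let $T_{a,c}$ be $\red(Y_c)$ with
the image of $\Phi_{a,c}$ deleted. This proves the formula. It follows
that the $i$th kernel class to appear in $\Lambda_a$ is mapped to the
$i$th entry of $\Lambda_c$.
\end{proof}

\emph{Tracks.} Given the chains and lists, only the rank of $\Phi_{a,c}$
remains to be found. We encode all ranks in $w$ sets of positions.

\begin{defn}
Sets $Z_1,\dots,Z_w\subseteq[1,n]$ form a \emph{track system} for
$\varphi_1,\dots,\varphi_n$ if
\begin{equation}\label{eq:track}
\rank\Phi_{a,c}=\big|\{j\mid Z_j\cap(a,c]=\emptyset\}\big|
\qquad(0\le a\le c\le n).
\end{equation}
The elements of $Z_j$ are the \emph{cuts} of track $j$.
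\end{defn}

Empty sets form a track system for the sequence of identity maps.
Existence for every sequence will follow from Lemma~\ref{lem:splice}.
Denote the nearest cuts on the two sides of $v$ by
\[
\lambda_v(j):=\max\big(\{0\}\cup(Z_j\cap[1,v-1])\big),\qquad
\rho_v(j):=\min\big(\{n+1\}\cup(Z_j\cap[v+1,n])\big).
\]

\emph{Levels.} Storing a cut position would take $\log n$ bits, so we
round it. A \emph{block of size $2^t$} is an interval
$(i2^t,(i+1)2^t]$. For $u<v$ in $[1,n]$, let $\ell(u,v)$ be the least $t$
such that $u$ and $v$ lie in one block of size $2^t$. Then
$1\le\ell(u,v)\le h:=\lceil\log n\rceil$. Also put
$\ell(0,v)=\ell(v,n+1)=\infty$.

Let $1\le u<p<v\le n$. The smallest block containing $u$ and $v$ has them
in different halves, and $p$ lies in one of these halves. Hence
\begin{equation}\label{eq:level}
\min\{\ell(u,p),\ell(p,v)\}<\ell(u,v)=\max\{\ell(u,p),\ell(p,v)\}.
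\end{equation}
The equality also holds if $u=0$ or $v=n+1$ (but not both).

\begin{defn}
Given a sequence of maps and a track system, the \emph{label} of
$v\in[1,n]$ consists of
\begin{itemize}
\item[(A)] the element $e_v:=\Phi_{0,v-1}(1)$ and the set
$F_v:=\Phi_{v,n}^{-1}(F)$;
\item[(B)] the list $\Lambda_{v-1}$;
\item[(C)] the chain $\mathcal K_v$;
\item[(D)] the levels $L_v(j):=\ell(\lambda_v(j),v)$ and
$R_v(j):=\ell(v,\rho_v(j))$ of each track $j$;
\item[(E)] the two orderings of the tracks, with ties recorded, by the
values $\lambda_v(j)$ and by the values $\rho_v(j)$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:count}
There are at most $(w^3(h+1))^{2w}$ labels.
\end{lem}

\begin{proof}
We first count chains. For $p\in W$, take the finest member of the chain
in which $p$ is not the least element of its class. Record its number
$t(p)$ of classes and the least element $m(p)$ of that class. If there is
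no such member, put $t(p)=0$ and $m(p)=p$. The chain contains the
discrete partition. The class numbers of its other members are the
nonzero values $t(p)$, and the member with $t$ classes is generated by
the pairs $\{p,m(p)\}$ with $t(p)\ge t$. Since $t(p)<w$, there are at
most $w^{2w}$ chains.

Items (A) and (B) together have at most $w\,2^w\,w!\le w^{2w}$ values.
Item (D) has at most $(h+1)^{2w}$ values, and item (E) at most $w^{2w}$.
\end{proof}

\begin{lem}\label{lem:range}
Let $u<v$. From $u$, $v$, $\varphi_u$ and the labels of $u$ and $v$, one
can compute the set $J:=\{j\mid Z_j\cap(u,v)=\emptyset\}$ and the map
$\Phi_{u,v-1}$.
\end{lem}

\begin{proof}
We claim that $j\in J$ if and only if both $R_u(j)$ and $L_v(j)$ are at
least $\ell(u,v)$. If $j\in J$, then $\rho_u(j)\ge v$ and
$\lambda_v(j)\le u$, which gives both inequalities. If instead
$p\in Z_j\cap(u,v)$, then $R_u(j)\le\ell(u,p)$ and $L_v(j)\le\ell(p,v)$.
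By (\ref{eq:level}), one of these is less than $\ell(u,v)$.

By (\ref{eq:track}), $\Phi_{u,v-1}$ has rank $|J|$. Its kernel is
therefore the member of $\mathcal K_u$ with $|J|$ classes. The list
$\Lambda_u$ is obtained from $\Lambda_{u-1}$ and $\varphi_u$ by
(\ref{eq:list}), and $\Lambda_{v-1}$ is in the label of $v$. Now apply
Lemma~\ref{lem:list}.
\end{proof}

\subsection{Updating the Labels}

Suppose that $\varphi_u$ is replaced by a map $\psi$. Primes denote the
objects after the replacement. We repair the track system by severing all
tracks at $u$ and reconnecting them. For a permutation $\pi$ of the
tracks and a set $C$ of tracks, put
\begin{equation}\label{eq:splice}
Z'_j:=\big(Z_j\cap[1,u-1]\big)\ \cup\ \{u\mid j\in C\}\ \cup\
\big(Z_{\pi(j)}\cap[u+1,n]\big).
\end{equation}
Thus $u\in Z'_j$ exactly when $j\in C$.

\begin{lem}\label{lem:splice}
From $\psi$ and the label of $u$ alone, one can compute $\pi$ and $C$
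such that (\ref{eq:splice}) is a track system for the new sequence.
\end{lem}

\begin{proof}
Using (E), list the tracks as $j_1,\dots,j_w$ by nondecreasing
$\lambda_u$, and as $j^*_1,\dots,j^*_w$ by nonincreasing $\rho_u$. Break
ties by index. Write $\Lambda_{u-1}=p_1\cdots p_w$. By some fixed rule,
extend $\mathcal K_u$ to a chain $K_w,\dots,K_1$, where $K_t$ has $t$
classes and $K_{t-1}$ unites two classes of $K_t$. Put $A_0:=\emptyset$
and, for $t\in[1,w]$,
\[
A_t:=\{i\in[1,w]\mid \text{the $K_t$-class of $\psi(p_i)$ contains no
$\psi(p_{i'})$ with $i'<i$}\}.
\]
Then $|A_t\cap[1,s]|$ is the number of classes of $K_t$ that meet
$\{\psi(p_1),\dots,\psi(p_s)\}$. We have $A_{t-1}\subseteq A_t$, because
$K_t$ refines $K_{t-1}$. Also $|A_t\setminus A_{t-1}|\le1$: we have
$A_1=\{1\}$, and uniting two classes lowers the number of classes met by
at most one.

Whenever $A_t\setminus A_{t-1}=\{i\}$, set $\pi(j_i):=j^*_t$. This
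assignment is injective, and we extend it to a permutation by a fixed
rule. Let $C:=\{j_i\mid i\notin A_w\}$.

We verify (\ref{eq:track}). If $u\notin(a,c]$, neither side changes. So
let $a<u\le c$, and put $s:=\rank\Phi_{a,u-1}$ and $t:=\rank\Phi_{u,c}$.
The image of $\Phi_{a,u-1}$ is $\{p_1,\dots,p_s\}$ by
Lemma~\ref{lem:list}, and $\ker\Phi_{u,c}=K_t$. Hence
\[
\rank\Phi'_{a,c}=\rank(\Phi_{u,c}\circ\psi\circ\Phi_{a,u-1})
=|A_t\cap[1,s]| .
\]
The old tracks with no cut in $(a,u-1]$ are those with
$\lambda_u(j)\le a$. There are $s$ of them by (\ref{eq:track}), so they
are $j_1,\dots,j_s$. Likewise the old tracks with no cut in $(u,c]$ are
$j^*_1,\dots,j^*_t$. Thus $Z'_{j_i}$ misses $(a,c]$ if and only if
$i\le s$, $i\in A_w$ and $\pi(j_i)\in\{j^*_1,\dots,j^*_t\}$. By the
choice of $\pi$, this says that $i\in A_t\cap[1,s]$.
\end{proof}

From now on the new track system is always the one given by
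Lemma~\ref{lem:splice}. Everyone who knows $\psi$ and the label of $u$
thus refers to the same new system.

\begin{lem}\label{lem:update}
For every $v$, the new label of $v$ can be computed from $u$, $v$,
$\varphi_u$, $\varphi_v$, $\psi$ and the old labels of $u$ and $v$, in
time polynomial in $w$ and $\log n$.
\end{lem}

\begin{proof}
Compute $\pi$ and $C$. There are three cases.

\emph{Case $v=u$.} Items (A)--(C) do not involve $\varphi_u$. Also
$\lambda'_u=\lambda_u$ and $\rho'_u=\rho_u\circ\pi$, which gives (D) and
(E).

\emph{Case $v>u$.} Lemma~\ref{lem:range} gives $\chi:=\Phi_{u,v-1}$ and
the set $J$ of old tracks with no cut in $(u,v)$. We have
$e'_v=\chi(\psi(e_u))$, while $F_v$ and $\mathcal K_v$ are unchanged. By
Lemma~\ref{lem:list},
\[
\Lambda'_{v-1}=\red(\chi(\Lambda'_u))\,T_{u,v-1},\qquad
\Lambda'_u=\red(\psi(\Lambda_{u-1})\,\iota).
\]
The word $T_{u,v-1}$ is unchanged, and equals $\Lambda_{v-1}$ without its
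first $|J|$ entries. This gives (A)--(C).

To the right of $v$ we have $\rho'_v=\rho_v\circ\pi$. To the left,
(\ref{eq:splice}) and (\ref{eq:level}) give three groups of tracks:
\[
\begin{array}{l|l|l}
\text{track }j & \lambda'_v(j) & L'_v(j)\\ \hline
\pi(j)\notin J & \lambda_v(\pi(j))>u & L_v(\pi(j))\\
\pi(j)\in J,\ j\in C & u & \ell(u,v)\\
\pi(j)\in J,\ j\notin C & \lambda_u(j)<u & \max\{L_u(j),\ell(u,v)\}
\end{array}
\]
The last column gives (D). For (E), the middle column orders the three
groups. The order within the first group is in the label of $v$, the
second group is tied, and the order within the third is in the label of
$u$.

\emph{Case $v<u$.} Now Lemma~\ref{lem:range} gives $\chi:=\Phi_{v,u-1}$
and the set $J$ of old tracks with no cut in $(v,u)$. The items $e_v$ and
$\Lambda_{v-1}$ are unchanged, and $F'_v=(\psi\circ\chi)^{-1}(F_u)$.

The kernels of $\Phi'_{v,c}$ for $c<u$ are exactly the members of
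$\mathcal K_v$ with at least $|J|$ classes. Indeed, an old kernel with
$c\ge u$ either equals $\ker\chi$ or has fewer than $|J|$ classes. The
kernels of $\Phi'_{v,c}$ for $c\ge u$ are the preimages of the members of
$\mathcal K_u$ under $\psi\circ\chi$. Together these form
$\mathcal K'_v$.

Finally $\lambda'_v=\lambda_v$, and to the right of $v$ we have
\[
\begin{array}{l|l|l}
\text{track }j & \rho'_v(j) & R'_v(j)\\ \hline
j\notin J & \rho_v(j)<u & R_v(j)\\
j\in J\cap C & u & \ell(v,u)\\
j\in J\setminus C & \rho_u(\pi(j))>u & \max\{\ell(v,u),R_u(\pi(j))\}
\end{array}
\]
Items (D) and (E) follow as before. All steps handle only maps, lists and
partitions on $W$, and integers of $O(\log n)$ bits, which gives the time
bound.
\end{proof}

\subsection{Construction Procedure}

To a basic tree $(x_1,\dots,x_n)$ we associate the sequence
$\varphi_v:=\varphi_v^{x_v}$ of (\ref{eq:bdd}). The tracker and control
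functions of agent $k$ are defined as follows.

\noindent(P1) A tracker state lists the value $x_v$ and the label of $v$
for each $v\in V_k$. To find the initial labels, start from identity maps
and empty tracks. Then install the $n$ maps of $b_0$ one at a time, using
Lemma~\ref{lem:update} at every position.

\noindent(P2) On an event $\sigma\in\Sigma_{k'}$, the tracker state and
the tag together supply the values and labels on $V_k\cup V_{k'}$.
Compute the values $x'_u$, $u\in V_{k'}$, that result from $\sigma$. For
each $u\in V_{k'}$ in increasing order, replace $\varphi_u$ by
$\varphi_u^{x'_u}$, update all labels on $V_k\cup V_{k'}$ by
Lemma~\ref{lem:update}, and record $x'_u$. Keep the values and labels on
$V_k$ as the next state.

\noindent(P3) To evaluate $g_\sigma(i_k)$ for
$\sigma\in\Sigma_k\cap\Sigma_c$, simulate (P2) with event $\sigma$ and
tag $i_k$. Return $1$ if the resulting data satisfy
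$\varphi_k^{x'_k}(e'_k)\in F'_k$, and $0$ otherwise.

Let $I_k$ be the set of states reached along strings of $\mathbf G^f$.
Transitions that never occur along such strings, and values of $g_\sigma$
not constrained by (\ref{eq:equiv}), may be chosen arbitrarily.

\begin{thm}\label{thm:upper}
Under Assumptions 1 and 2, let $S$ have width at most $w$, where $w\ge2$.
Then (P1)--(P3) define a tagged localization of size at most
\[
q^d\,\big(w^3(\lceil\log n\rceil+1)\big)^{2dw}.
\]
Given the components and the maps $\varphi_v^x$, the initial states are
computed by $O(n^2)$ label updates, and each transition or control
decision by $O(d^2)$ label updates. A label update takes time polynomial
in $w$ and $\log n$.
\end{thm}

\begin{proof}
We claim that after any string of $\mathbf G^f$, leading to a basic tree
$b$, there is a single track system for the sequence of $b$ with respect
to which all trackers hold correct values and labels. This is true
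initially, by (P1) and Lemmas~\ref{lem:splice} and~\ref{lem:update}.

Suppose that it is true before an event $\sigma\in\Sigma_{k'}$. All
agents compute the same new values on $V_{k'}$, and no other coordinate
changes. They make the same replacements in the same order. By induction
over these replacements, they hold the same correct label at the position
being replaced, so they all use the same $\pi$ and $C$. By
Lemma~\ref{lem:update} their labels are then correct for the common new
track system. The intermediate tuples need not satisfy $S$, which is
harmless because the lemmas hold for all sequences of maps. This proves
the claim.

Now let $\sigma\in\Sigma_k\cap\Sigma_c$ be defined at $b$. By the same
argument, the simulation in (P3) yields correct data for
$\Delta(b,\sigma)$, whether or not this basic tree satisfies $S$. By (A),
the test in (P3) asks whether $\Phi'_{0,n}(1)\in F$. Hence
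$g_\sigma(i_k)=S(\Delta(b,\sigma))=f_\sigma(b)$ by (\ref{eq:bdd}) and
(\ref{eq:f}).

The size bound follows from Lemma~\ref{lem:count} and $|V_k|\le d$. The
numbers of label updates are read from (P1)--(P3).
\end{proof}

\begin{rem}
The bound is asymptotic. It improves on the trivial size $q^n$ only when
$dw\log(w\log n)$ is small compared with $n\log q$, and the construction
sends every event to every agent. We claim no improvement for the
five-robot Cluster Tool of \cite{CW13}, whose trackers are already small
and communicate only with neighbors.
\end{rem}

\section{Case Study Feeder Line and a Matching Lower Bound}
\label{sec:case}

\subsection{Feeder Line}

Feeder Line has $n$ stations along a cable that conducts from left to
right, and $r\ge1$ voltage classes. Each station is an agent with $2r+2$
states: \emph{idle}, \emph{crew}, and for each $i\in[1,r]$ a
\emph{source} of class $i$ and an \emph{isolator} of class $i$. A station
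starts idle. It can move from idle to any other state and back, and each
such move is a separate event. There are no specification automata.

A basic tree is illegal if some crew is exposed. That is, for some $u<v$
and some $i$, station $u$ is a source of class $i$, station $v$ has a
crew, and no station in $(u,v)$ is an isolator of class at least $i$.
Every legal basic tree can be reached by admitting the crews last, and
left by withdrawing them first. So $S=\neg P$.

A cofactor at $a$ is \emph{false} if a crew in $[1,a]$ is exposed.
Otherwise it is determined by the largest class of a source in $[1,a]$
that has not been isolated within $[1,a]$, or by the absence of such a
source. Thus the width is at most $r+2$.

\begin{thm}\label{thm:feeder}
Let $\eta:=\lfloor\log n\rfloor$. For Feeder Line,
\begin{itemize}
\item[(i)] every plain localization has size at least
$2^{\lfloor(n-1)/2\rfloor}$;
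\item[(ii)] every tagged localization has size at least
$(\eta/(4r^2))^r$;
\item[(iii)] for fixed $r$, there is a tagged localization of size
$O((\log n)^{2r+4})$.
\end{itemize}
\end{thm}

\begin{proof}
Part (iii) is Theorem~\ref{thm:upper} with $d=1$ and $w=r+2$. In the
other two parts no crew is present before the final decision, so all the
strings we use belong to $\mathbf G^f$.

For (i), let $E$ be a set of even positions less than $n$. Choose a
string that makes the stations in $E$ isolators of class $1$ and leaves
the others idle. Suppose that distinct sets $E,E'$ give the same state of
tracker $n$. Let $p$ be the largest position where they differ, say
$p\in E\setminus E'$. In both cases return the isolators to the right of
$p$ to idle, and then make station $p-1$ a source of class $1$. The
events are the same, so the states of tracker $n$ still agree. But a crew
may now enter station $n$ in the case of $E$ and not in the case of $E'$.
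This contradicts (\ref{eq:equiv}).

For (ii), let $\mathcal M$ be the set of nondecreasing vectors
$\kappa\in[1,\eta]^r$, and put $M:=|\mathcal M|$. Then
$M\ge\eta^r/r!\ge(\eta/r)^r$. In the basic tree $b^\kappa$, station $p$
is an isolator of class $\max\{i\mid 2^{\kappa_i}\text{ divides }p\}$,
and is idle if there is no such $i$. Let $U$ be the set of odd positions
in $[1,2^\eta]$. These stations are idle in every $b^\kappa$. The
isolators of class at least $i$ stand at the multiples of
$2^{\kappa_i}$. So for $u<v$ in $U$,
\begin{equation}\label{eq:iso}
\text{$b^\kappa$ has an isolator of class at least $i$ in $(u,v)$}
\iff \ell(u,v)>\kappa_i .
\end{equation}

Fix a string leading to each $b^\kappa$, and let $\theta_u(\kappa)$ be
the resulting state of tracker $u$. Put
\[
U(\kappa,\kappa'):=\{u\in U\mid\theta_u(\kappa)=\theta_u(\kappa')\}.
\]
Take $u<v$ in this set, and let station $u$ become a source of class $i$.
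The event, the tag and the state of tracker $v$ are the same for $\kappa$
and $\kappa'$. Station $v$ therefore takes the same decision on admitting
a crew. By (\ref{eq:equiv}) and (\ref{eq:iso}),
\[
\ell(u,v)>\kappa_i\iff\ell(u,v)>\kappa'_i .
\]
If, say, $\kappa_i\le\kappa'_i$, it follows that the members of
$U(\kappa,\kappa')$ in any block of size $2^{\kappa'_i}$ all lie in one
block of size $2^{\kappa_i}$. Since this applies to every $i$,
\[
\frac{|U(\kappa,\kappa')|}{|U|}\le2^{-\max_i|\kappa_i-\kappa'_i|}
\le\prod_{i=1}^r2^{-|\kappa_i-\kappa'_i|/r}.
\]
For fixed $\kappa$, the sum of the right side over all
$\kappa'\in\mathbb Z^r$ is
\[
\Big(1+\frac{2}{2^{1/r}-1}\Big)^r\le\Big(1+\frac{2r}{\ln2}\Big)^r
\le(4r)^r .
\]
Hence $\sum_{\kappa,\kappa'\in\mathcal M}|U(\kappa,\kappa')|
\le|U|\,M(4r)^r$. So for some $u\in U$, at most $M(4r)^r$ ordered pairs
satisfy $\theta_u(\kappa)=\theta_u(\kappa')$. By the Cauchy--Schwarz
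inequality there are at least $M^2/|I_u|$ such pairs. Therefore
$|I_u|\ge M/(4r)^r\ge(\eta/(4r^2))^r$.
\end{proof}

\subsection{Worst-Case Tracker Size}

The bound in Theorem~\ref{thm:feeder}(ii) is weak when the width is large
compared with $\log n$. A second example covers that range.

\begin{prop}\label{prop:table}
Let $r\ge1$ and $n\ge r+2$. There is a control problem with $n$ agents of
$r+1$ states each, no specification automata, and width at most $2r+1$,
all of whose tagged localizations have size at least $(r+1)^{r/2}$.
\end{prop}

\begin{proof}
Each agent has states $[0,r]$, starts at $0$, and moves between $0$ and
any other state by separate events. A basic tree is illegal if
$x_1=i\ne0$ and $x_n=x_{i+1}\ne0$. Moving agent $n$ last on the way out
and first on the way back shows that $S=\neg P$. For $1\le a<n$, a
cofactor at $a$ is \emph{true}, or is determined by an index $i$ whose
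entry $x_{i+1}$ has not yet been read, or by the value forbidden to
$x_n$. So the width is at most $2r+1$.

For each $y\in[0,r]^r$, fix a string leading to the basic tree with
$(x_2,\dots,x_{r+1})=y$ and all other coordinates $0$. Suppose that
$y\ne y'$ give the same states of trackers $1$ and $n$. Choose $i$ with
$y_i\ne y'_i$, say with $y_i\ne0$, and move agent $1$ to $i$. The states
of tracker $n$ still agree. Yet the move of agent $n$ to $y_i$ must be
disabled for $y$ and enabled for $y'$, a contradiction. Hence
$|I_1|\,|I_n|\ge(r+1)^r$.
\end{proof}

Consider all control problems with $n$ agents, at most $2w$ states per
agent, no specification automata, and a supervisor predicate of width at
most $w$. Let $\mu(n,w)$ be the least integer such that each of them has
a tagged localization of size at most $\mu(n,w)$.

\begin{thm}\label{thm:tight}
For $4\le w\le n$ and $\eta=\lfloor\log n\rfloor$,
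\[
(w\eta)^{w/112}\ \le\ \mu(n,w)\ \le\ (w\eta)^{7w}.
\]
For fixed $w\ge4$, moreover, $\mu(n,w)=\Omega((\log n)^{w-2})$ and
$\mu(n,w)=O((\log n)^{2w})$.
\end{thm}

\begin{proof}
Since $\eta\ge2$, we have $\lceil\log n\rceil+1\le\eta+2\le\eta^2$.
Theorem~\ref{thm:upper} with $d=1$ and $q\le2w\le w^w$ gives
$\mu(n,w)\le w^{7w}\eta^{4w}$.

If $\eta\ge16w^4$, use Feeder Line with $r=w-2\ge w/2$. Its agents have
$2w-2$ states. Here $\eta/(4r^2)\ge\sqrt\eta\ge(w\eta)^{1/4}$, so
Theorem~\ref{thm:feeder}(ii) gives $\mu(n,w)\ge(w\eta)^{w/8}$.

If $\eta<16w^4$, then $w\eta\le w^7$. Use Proposition~\ref{prop:table}
with $r=\lfloor(w-1)/2\rfloor$. Then $r\ge w/4$ and $r+1\ge\sqrt w$, so
$\mu(n,w)\ge w^{w/16}\ge(w\eta)^{w/112}$.

The bounds for fixed $w$ are Theorem~\ref{thm:feeder}(ii) with $r=w-2$,
and Theorem~\ref{thm:upper}.
\end{proof}

Table~\ref{tab:size} compares the two architectures on this class. Its
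first row follows from Theorem~\ref{thm:feeder}(i) and the trivial bound
$q^n$.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case size of a smallest localization, for fixed width
$w\ge4$, $d=1$ and $q\le2w$.}
\label{tab:size}
\centering
\begin{tabular}{|l|c|c|c|}\hline
Messages & Lower bound (states) & Upper bound (states) & Bits per agent\\
\hline
Plain events & $2^{\lfloor(n-1)/2\rfloor}$ & $(2w)^n$ & $\Theta(n)$\\
Tagged events & $\Omega((\log n)^{w-2})$ & $O((\log n)^{2w})$ &
$\Theta(\log\log n)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

When only event names are communicated, a supervisor of width four may
admit no localization that saves more than a factor of four in states. No
better algorithm or choice of control cover can change this. When each
event is broadcast with its sender's tracker state, every supervisor of
bounded width has trackers of polylogarithmic size, provided that $q$ and
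$d$ are bounded. These trackers are computed directly from the BDD. For
the class in Theorem~\ref{thm:tight}, the worst-case size is
$(w\log n)^{\Theta(w)}$. We leave open the exact exponent of $\log n$,
which lies between $w-2$ and $2w$, and the memory needed when tags have
constant length or travel only between neighbors.

\begin{thebibliography}{99}

\bibitem{CW10}
K.~Cai and W.~M. Wonham, ``Supervisor localization: a top-down approach
to distributed control of discrete-event systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~55, no.~3, 2010.

\bibitem{CW13}
K.~Cai and W.~M. Wonham, ``Supervisor localization of discrete-event
systems based on state tree structures,'' arXiv:1306.5441, 2013.

\bibitem{MW05}
C.~Ma and W.~M. Wonham, \emph{Nonblocking Supervisory Control of State
Tree Structures}. Springer, 2005.

\bibitem{Bry86}
R.~E. Bryant, ``Graph-based algorithms for Boolean function
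manipulation,'' \emph{IEEE Trans. Comput.}, vol.~C-35, no.~8, 1986.

\bibitem{SW04}
R.~Su and W.~M. Wonham, ``Supervisor reduction for discrete-event
systems,'' \emph{Discrete Event Dyn. Syst.}, vol.~14, no.~1, 2004.

\bibitem{BL00}
G.~Barrett and S.~Lafortune, ``Decentralized supervisory control with
communicating controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~45,
no.~9, 2000.

\bibitem{KLMM14}
G.~Kalyon, T.~Le~Gall, H.~Marchand, and T.~Massart, ``Symbolic
supervisory control of distributed systems with communications,''
\emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, 2014.

\bibitem{Zie87}
W.~Zielonka, ``Notes on finite asynchronous automata,'' \emph{RAIRO
Inform. Th\'eor. Appl.}, vol.~21, no.~2, 1987.

\bibitem{FMS97}
G.~S. Frandsen, P.~B. Miltersen, and S.~Skyum, ``Dynamic word problems,''
\emph{J. ACM}, vol.~44, no.~2, 1997.

\bibitem{AJP21}
A.~Amarilli, L.~Jachiet, and C.~Paperman, ``Dynamic membership for
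regular languages,'' arXiv:2102.07728, 2021.

\bibitem{ALP26}
A.~Amarilli, S.~Labbe, and C.~Paperman, ``Out-of-order membership in
regular languages,'' arXiv:2602.13100, 2026.

\bibitem{TB23}
E.~N. Tas and D.~Boneh, ``Vector commitments with efficient updates,''
arXiv:2307.04085, 2023.

\bibitem{BP11}
M.~Boja\'nczyk and P.~Parys, ``XPath evaluation in linear time,''
\emph{J. ACM}, vol.~58, no.~4, 2011.

\bibitem{Pit07}
N.~Piterman, ``From nondeterministic B\"uchi and Streett automata to
deterministic parity automata,'' \emph{Log. Methods Comput. Sci.},
vol.~3, no.~3, 2007.

\bibitem{EH10}
H.~Edelsbrunner and J.~Harer, \emph{Computational Topology: An
Introduction}. American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
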